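\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
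\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\bone}{\bm{1}}
\newcommand{\fNN}{f_{\mathsf{NN}}}

\title{Gradual rank increase has a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boix-Adser\`a, Littwin, Abbe, Bengio and Susskind showed that smooth networks with diagonal weights and small initialization activate their weights one coordinate at a time. We give a short, self-contained proof that examines a single limit point in each stage of training. We also show by example that their nondegeneracy assumption omits one corner case in which the conclusion can fail, and we correct it.
\end{abstract}

\section{Introduction}

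Networks trained from small initialization often learn in stages, with long loss plateaus separated by sudden drops. Most proofs of this behaviour concern linear models and rely on convexity. An exception is the theorem of Boix-Adser\`a et al.\ \cite{BLABS}, which treats networks of the form
\begin{equation}\label{eq:model}
\fNN(\bx;\bu,\bv)=h(\bx;\bu\odot\bv),
\end{equation}
where $h$ is any smooth function and $\odot$ is the entrywise product. This class contains transformers with diagonal attention weights. The proof uses thirteen lemmas, and follows the sign and size of every weight through every plateau. We ask:
\begin{center}
\textit{How much of the trajectory must be controlled to prove incremental learning?}
\end{center}

\paragraph{Main finding}
It is enough to identify \textit{one point per stage}: the limiting position at which the weights leave a small ball around the current saddle. A complementarity relation between the weights and their logarithmic sizes determines both the support of this point and the time at which it is reached.

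\paragraph{Theoretical contributions}
We use this observation to reprove the main theorem of \cite{BLABS}.

\begin{theorem}[Informal statement]
Train a network \eqref{eq:model} by gradient flow from an initialization of scale $\alpha$. Under nondegeneracy and stability assumptions, the trajectory converges as $\alpha\to0$, on the time scale $\log(1/\alpha)$, to a piecewise constant path. Each jump of this path adds at most one coordinate to the support of $\bu\odot\bv$.
\end{theorem}

The proof consists of three short lemmas and an induction. It covers nonconvex losses, any number of stages, and coordinates that leave the support and later return with either sign. Its only outside ingredients are existence, uniqueness and continuous dependence for ordinary differential equations.

One hypothesis needs a correction. In \cite{BLABS}, a coordinate that leaves the support is required to have a nonzero gradient, but the wording misses a coordinate that enters and leaves during the same jump. The proof there takes for granted that this never happens. We allow it to happen, and apply the same requirement to that coordinate. Appendix~\ref{app:example} shows that the statement is false if the requirement is left out.

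\subsection{Related work}

\paragraph{The original proof}
The theorem and the limiting algorithm are due to \cite{BLABS}, and we know of no other proof in this generality. From that paper we keep the alternation of plateaus and jumps, the logarithmic scale, and the use of the loss as a barrier around a strict local minimum. Section~\ref{sec:discussion} lists the steps that are no longer needed.

\paragraph{Diagonal linear networks}
Rewriting $\bu\odot\bv$ as a difference of squares is standard; see \cite{Woodworth} and \cite[Remark 6]{PoonPeyre}. Berthier \cite{Berthier} and Pesme and Flammarion \cite{PF} prove incremental learning for linear regression by extracting limits that satisfy complementarity conditions. Our Lemma~\ref{lem:comp} is a pointwise form of their idea. Their results have been extended to mirror flows \cite{BPV} and to other diagonal parametrizations \cite{Zhao}. In all of these works the loss is a convex quadratic in the predictor. We use complementarity only at an exit point, where convexity is not needed.

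\paragraph{Population dynamics}
In our coordinates the training dynamics resemble a Lotka--Volterra system with successive invasions. Kraut and Bovier \cite{KB} obtain a similar recursion on exponents for competitive systems with rare mutations and a convex quadratic Lyapunov function. Their nondegeneracy condition, like that of \cite{Zhao}, covers the newly arrived coordinate as ours does.

\subsection{Paper organization}
Sections~\ref{sec:prelim} and~\ref{sec:nets} set up the model. Section~\ref{sec:incremental} gives the theorem, the idea of the proof and the assumptions. Section~\ref{sec:proof} proves the theorem, and Section~\ref{sec:discussion} compares the two proofs.

\section{Preliminaries}\label{sec:prelim}

The loss of a network with weights $\btheta$ is $\cL(\btheta)=\E_{\bx,\by}[\ell(\by,\fNN(\bx;\btheta))]$. For a fixed vector $\btheta_0$ and a scale $\alpha\in(0,1)$, we study the gradient flow
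\begin{equation}\label{eq:flow}
\btheta(0)=\alpha\btheta_0,\qquad \frac{d\btheta}{d\tau}=-\nabla\cL(\btheta).
\end{equation}

\begin{assumption}[Regularity]\label{ass:reg}
The function $\ell$ is $C^2$, and the distribution of $(\bx,\by)$ has bounded support.
\end{assumption}

Write $\phi_\tau(\bz)$ for the solution at time $\tau$ started from $\bz$. We use two textbook facts about locally Lipschitz vector fields \cite[Chapters 2 and 6]{Teschl}. First, solutions exist locally, are unique, and continue for as long as they stay in a compact set. Second, they depend continuously on the starting point: if $\phi_\tau(\bz)$ exists for $\tau\in[0,\tau^*]$ and $\bz_m\to\bz$, then $\phi_\tau(\bz_m)$ exists on $[0,\tau^*]$ for large $m$ and converges uniformly there to $\phi_\tau(\bz)$. Inequalities between vectors are entrywise.

\section{Networks with diagonal weights}\label{sec:nets}

\begin{definition}\label{def:diag}
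A smooth network with diagonal weights $\btheta=(\bu,\bv)\in\R^p\times\R^p$ is a network of the form \eqref{eq:model} in which $h$ is jointly $C^2$.
\end{definition}

\begin{example}[Diagonal transformer \cite{BLABS}]\label{ex:transformer}
An attention head maps $\bX$ to $\mathrm{softmax}(\bX\bW_K\bW_Q^\top\bX^\top)\bX\bW_V\bW_O^\top$. Consider a transformer with smooth activations in which these matrices are diagonal and are the only trained weights. It satisfies Definition~\ref{def:diag}, with $\bu$ listing the diagonals of all $\bW_K,\bW_V$ and $\bv$ listing those of all $\bW_Q,\bW_O$.
\end{example}

For such a network, $\cL(\btheta)=F(\bu\odot\bv)$ with $F(\bbeta)=\E[\ell(\by,h(\bx;\bbeta))]$. The integrand is $C^2$ and the data lie in a compact set, so $F$ is $C^2$ by differentiation under the expectation. Hence $\bg(\btheta):=-\nabla F(\bu\odot\bv)$ is locally Lipschitz, and the flow is
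\begin{equation}\label{eq:uv}
\frac{d\bu}{d\tau}=\bv\odot\bg(\btheta),\qquad \frac{d\bv}{d\tau}=\bu\odot\bg(\btheta).
\end{equation}
We write $\supp(\btheta)=\{i:(u_i,v_i)\neq(0,0)\}$.

We will assume that $|u_i(0)|\neq|v_i(0)|$ for all $i$. Exchanging $u_i$ with $v_i$, or negating both, is a symmetry of \eqref{eq:uv}. As in \cite{BLABS}, we use these symmetries to normalize the initialization so that
\begin{equation}\label{eq:normal}
u_i(0)>|v_i(0)|\quad\text{for all }i\in[p].
\end{equation}

\section{Incremental learning with diagonal weights}\label{sec:incremental}

Algorithm~\ref{alg:main}, taken from \cite{BLABS}, defines times $T_k$ and weights $\btheta^k$. As in that paper, the existence of the limits in its step (B) is part of the hypotheses. The following is Theorem 4.1 of \cite{BLABS}, in the precise form given there as Theorem C.4. The assumptions are stated in Section~\ref{ssec:assumptions}.

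\begin{theorem}[Incremental dynamics]\label{thm:main}
Let $\fNN$ be as in Definition~\ref{def:diag}, and let $K\geq0$ be a stage with $T_K<\infty$. Suppose that Assumption~\ref{ass:reg} holds, that Assumptions~\ref{ass:nondeg} and~\ref{ass:min} hold for $k\leq K$, and that Assumption~\ref{ass:robust} holds for $k<K$. Then for each $k\leq K$ we have $T_k<T_{k+1}$. For each $t\in(T_k,T_{k+1})$, the flow \eqref{eq:flow} has a unique solution on $[0,t\log(1/\alpha)]$ for all small enough $\alpha$, and
\[
\lim_{\alpha\to0}\btheta(t\log(1/\alpha))=\btheta^k,
\]
uniformly on compact subsets of $(T_k,T_{k+1})$. Moreover, $\supp(\btheta^{k+1})\setminus\supp(\btheta^k)\subseteq\{i_k\}$ for $k<K$.
\end{theorem}

\begin{algorithm}[ht]
\caption{The limiting stages}\label{alg:main}
\begin{algorithmic}[1]
\STATE $T_0\gets0$, \ $\btheta^0\gets\bzero\in\R^{2p}$, \ $\bb^0\gets\bone\in\R^p$
\FOR{$k=0,1,2,\ldots$}
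\STATE \textit{(A) Plateau.}
\STATE $\Delta_k(i)\gets\big(b_i^k-1+\sgn g_i(\btheta^k)\big)/g_i(\btheta^k)$ for each $i$, with $\Delta_k(i)=\infty$ if $g_i(\btheta^k)=0$
\STATE $\Delta_k\gets\min_i\Delta_k(i)$, \ $T_{k+1}\gets T_k+\Delta_k$; \ \textbf{stop} if $\Delta_k=\infty$
\STATE $i_k\gets\arg\min_i\Delta_k(i)$, \ $\sigma_k\gets\sgn g_{i_k}(\btheta^k)$, \ $\bb^{k+1}\gets\bb^k-\Delta_k\,\bg(\btheta^k)$
\STATE \textit{(B) Jump.}
\STATE $\btheta^{k+1}\gets\lim_{\epsilon\downarrow0}\lim_{\tau\to\infty}\phi_\tau\big(\btheta^k+\epsilon(\be_{i_k},\sigma_k\be_{i_k})\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Application: diagonal transformers}
In Example~\ref{ex:transformer}, the entries of $\bu\odot\bv$ are the diagonal entries of the matrices $\bW_K\bW_Q^\top$ and $\bW_V\bW_O^\top$. So at each jump at most one of these matrices gains rank, and it gains at most one.

\subsection{Intuition for the proof}\label{ssec:intuition}

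\paragraph{Positive coordinates}
For each of the $2p$ indices $j=(i,\sigma)\in[p]\times\{+1,-1\}$, set
\[
w_j=(u_i+\sigma v_i)/\sqrt2,\qquad G_j=\sigma g_i.
\]
This change of variables is orthogonal, and we keep the symbols $\cL$ and $\phi$ after making it. The flow \eqref{eq:uv} becomes
\begin{equation}\label{eq:w}
\frac{d\bw}{d\tau}=\bw\odot\bG(\bw).
\end{equation}
Positive coordinates therefore stay positive, and zero coordinates stay zero. By \eqref{eq:normal}, the initialization is $\alpha\bc$ for a fixed vector $\bc>\bzero$.

\paragraph{Exponents}
Let $\bw_\alpha(t)=\phi_{t\log(1/\alpha)}(\alpha\bc)$ be the trajectory in rescaled time. Integrating \eqref{eq:w} gives the exact formula
\begin{equation}\label{eq:exact}
w_{\alpha,j}(t)=c_j\,\alpha^{a_{\alpha,j}(t)},\qquad\text{where}\quad \ba_\alpha(t)=\bone-\int_0^t\bG(\bw_\alpha(t'))\,dt'.
\end{equation}

\begin{lemma}[Complementarity]\label{lem:comp}
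Suppose that $\bw_\alpha(t_\alpha)\to\bz$ and $\ba_\alpha(t_\alpha)\to\ba$ in $\R^{2p}$ along a sequence $\alpha\to0$, for some times $t_\alpha$. Then $\bz\geq\bzero$, $\ba\geq\bzero$ and $\ba\odot\bz=\bzero$.
\end{lemma}
\begin{proof}
By \eqref{eq:exact}, the positive number $w_{\alpha,j}(t_\alpha)$ tends to $\infty$ if $a_j<0$, and to $0$ if $a_j>0$.
\end{proof}

\paragraph{The exit point}
Stop the trajectory when it leaves a ball of small radius $r$ around the current saddle, and let $\alpha\to0$ with $r$ fixed. The loss has not increased, so some inactive coordinate is positive at the limiting exit point. By Lemma~\ref{lem:comp}, its exponent is zero. Inside the ball the exponents move at nearly constant speed, so this must be the coordinate that the algorithm selects, at nearly the predicted time. All other inactive coordinates are \emph{exactly} zero in the limit. The flow from the limit point then leads to the next saddle, and the true trajectory follows it by continuity.

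\subsection{Assumptions}\label{ssec:assumptions}

Let $S_k=\supp(\btheta^k)$. Define sign vectors by $\bs^0=\bone$, with $\bs^{k+1}$ obtained from $\bs^k$ by setting entry $i_k$ to $\sigma_k$. We check in Section~\ref{ssec:alg} that $\btheta^k=(\bu^k,\bs^k\odot\bu^k)$ with $\bu^k\geq\bzero$. The assumptions are numbered as in \cite{BLABS}.\footnote{We fix two misprints, in each case following the proof in \cite{BLABS}. The algorithm there prints $\bb^0=\bzero$, while the base case of the proof uses $\bb^0=\bone$. Assumption 4.4 there omits the term $\cL(\btheta^k)$, which Lemma C.5 uses.}

\begin{assumption}[Nondegeneracy]\label{ass:nondeg}
We have $|u_i(0)|\neq|v_i(0)|$ for all $i$. If $\Delta_k<\infty$, then the minimizer $i_k$ is unique. If $k\geq1$, then $g_i(\btheta^k)\neq0$ for all $i\in(S_{k-1}\cup\{i_{k-1}\})\setminus S_k$.
\end{assumption}

\begin{assumption}[Strict local minimum on the support]\label{ass:min}
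There are $\delta_k,\mu_k>0$ such that every $\tilde\bu\in B(\bu^k,\delta_k)$ supported on $S_k$ satisfies
$\cL(\tilde\bu,\bs^k\odot\tilde\bu)\geq\cL(\btheta^k)+\mu_k\|\tilde\bu-\bu^k\|^2$.
\end{assumption}

\begin{assumption}[Robustness of the jump]\label{ass:robust}
For each $\epsilon>0$ there are $\delta>0$ and a function $\tau_0:\R_{>0}\to\R$ with the following property. Let $\tilde\bu\in B(\bu^k,\delta)$ be nonnegative and supported on $S_k\cup\{i_k\}$, with $\tilde u_{i_k}>0$. Then the flow from $(\tilde\bu,\bs^{k+1}\odot\tilde\bu)$ exists for all $\tau\geq0$, and its distance to $\btheta^{k+1}$ is less than $\epsilon$ for $\tau\geq\tau_0(\tilde u_{i_k})$.
\end{assumption}

\paragraph{The corner case}
In \cite{BLABS}, the last clause of Assumption~\ref{ass:nondeg} is printed for $i\in S_{k-1}\setminus S_k$. The two versions are identical when $i_{k-1}\in S_k$. The original proof relies on this inclusion: its Lemma D.4 asserts that every $i\notin S_k$ with $b_i^k\in\{0,2\}$ belongs to $S_{k-1}$, and this fails for $i=i_{k-1}$ whenever $i_{k-1}\notin S_k$. So Theorem~\ref{thm:main} covers every case that the original proof covers. With only the printed clause, the conclusion can fail (Proposition~\ref{prop:example}).

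\section{Proof of incremental dynamics (Theorem~\ref{thm:main})}\label{sec:proof}

\subsection{Rewriting the algorithm in positive coordinates}\label{ssec:alg}

Let $\bw^k$ be $\btheta^k$ in the new coordinates, and let $\bG^k=\bG(\bw^k)$. Define $\ba^k$ by $a^k_{(i,+1)}=b_i^k$ and $a^k_{(i,-1)}=2-b_i^k$. If $g_i(\btheta^k)\neq0$, then $\Delta_k(i)=a_j^k/G_j^k$ for $j=(i,\sgn g_i(\btheta^k))$. So the algorithm starts from $\bw^0=\bzero$ and $\ba^0=\bone$, and reads
\begin{equation}\label{eq:alg}
\Delta_k=\min_{j:\,G_j^k>0}\frac{a_j^k}{G_j^k},\qquad
\ba^{k+1}=\ba^k-\Delta_k\bG^k,\qquad
\bw^{k+1}=\lim_{\epsilon\downarrow0}\lim_{\tau\to\infty}\phi_\tau(\bw^k+\epsilon\be_{j_k}).
\end{equation}
Here $\Delta_k=\infty$ exactly when $\bG^k=\bzero$, and otherwise $j_k=(i_k,\sigma_k)$ is the unique minimizer. Put
\[
A_k=\{j:w_j^k\neq0\},\qquad A_k^+=A_k\cup\{j_k\},\qquad \cF(A)=\{\bz\geq\bzero: z_j=0\text{ for }j\notin A\}.
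\]

\begin{lemma}[Signs in the algorithm]\label{lem:alg}
For each $k\leq K$, we have $\bw^k,\ba^k\geq\bzero$, and:
\begin{enumerate}
\item[(i)] If $j\in A_k$, then $a_j^k=G_j^k=0$. If $j\notin A_k$, then $a_j^k>0$ or $G_j^k<0$.
\item[(ii)] $\Delta_k>0$. If $\Delta_k<\infty$, then $\ba^{k+1}$ is zero on $A_k^+$ and positive elsewhere.
\item[(iii)] If $k<K$, then $\bw^{k+1}\in\cF(A_k^+)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Nonnegativity and (i) are clear for $k=0$. Suppose that they hold at stage $k$.

By (i), $G_j^k>0$ implies $a_j^k>0$, so $\Delta_k>0$. If $\Delta_k<\infty$, then $a_j^k-\Delta_kG_j^k$ vanishes for $j\in A_k^+$. It is positive for every other $j$, by uniqueness of the minimizer if $G_j^k>0$, and by (i) if $G_j^k\leq0$. This proves (ii).

Now let $k<K$. Each trajectory in \eqref{eq:alg} is positive on $A_k^+$ and zero elsewhere. Its limit $\bz$ as $\tau\to\infty$ lies in $\cF(A_k^+)$ and is stationary, so $\bz\odot\bG(\bz)=\bzero$. Also $G_j(\bz)\leq0$ for $j\in A_k^+$, since otherwise coordinate $j$ would grow exponentially. These conditions are closed, so $\bw^{k+1}$ satisfies them too. With (ii), this gives (iii), as well as nonnegativity and the first half of (i) at stage $k+1$.

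For the second half, by (ii) we need only consider $j=(i,\sigma)\in A_k^+\setminus A_{k+1}$. Since $a^{k+1}_{(i,-\sigma)}=2-a_j^{k+1}=2$, the index $(i,-\sigma)$ is not in $A_{k+1}$ either. Thus $i\in(S_k\cup\{i_k\})\setminus S_{k+1}$, and Assumption~\ref{ass:nondeg} makes the inequality $G_j^{k+1}\leq0$ strict.
\end{proof}

Parts (ii) and (iii) give the claims $T_k<T_{k+1}$ and $S_{k+1}\subseteq S_k\cup\{i_k\}$ of the theorem. Part (i) gives $i_k\notin S_k$, so induction with (iii) shows that $A_k=\{(i,s_i^k):i\in S_k\}$. Hence $\cF(A_k)$ consists of the weights $(\tilde\bu,\bs^k\odot\tilde\bu)$ with $\tilde\bu\geq\bzero$ supported on $S_k$. The same holds for $\cF(A_k^+)$, with $\bs^{k+1}$ and $S_k\cup\{i_k\}$. Assumptions~\ref{ass:min} and~\ref{ass:robust} therefore imply:
\begin{enumerate}
\item[(M)] Every $\bz\in\cF(A_k)\setminus\{\bw^k\}$ close enough to $\bw^k$ has $\cL(\bz)>\cL(\bw^k)$.
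\item[(R)] Let $k<K$ and $\epsilon>0$. For every $\bz\in\cF(A_k^+)$ close enough to $\bw^k$ with $z_{j_k}>0$, there is a time $\tau^*\geq0$ such that $\|\phi_{\tau^*}(\bz)-\bw^{k+1}\|<\epsilon$.
\end{enumerate}

\subsection{The invariant and the exit point}

Consider the curve $\Gamma_\alpha(t)=(t,\bw_\alpha(t),\ba_\alpha(t))$, defined for those $t\geq0$ at which the solution exists. We prove by induction on $k\leq K$ that
\begin{equation}\label{eq:inv}
\text{there are times $t_\alpha$ such that }\ \Gamma_\alpha(t_\alpha)\to(T_k,\bw^k,\ba^k)\ \text{ as }\alpha\to0.
\end{equation}
For $k=0$, take $t_\alpha=0$.

Assume \eqref{eq:inv} at stage $k$. Set $M=\Delta_k+1$ if $\Delta_k<\infty$, and otherwise fix any finite $M>0$. Fix a radius $r>0$. For small $\alpha$ we have $\|\bw_\alpha(t_\alpha)-\bw^k\|<r$, and we define
\[
D_\alpha=\min\Big(M,\ \inf\{t\geq0:\|\bw_\alpha(t_\alpha+t)-\bw^k\|=r\}\Big).
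\]
The solution exists up to time $t_\alpha+D_\alpha$, because it cannot blow up inside the ball. Since $\bG$ is bounded on the ball, the triples
\begin{equation}\label{eq:triple}
\big(D_\alpha,\ \bw_\alpha(t_\alpha+D_\alpha),\ \ba_\alpha(t_\alpha+D_\alpha)\big)
\end{equation}
stay bounded as $\alpha\to0$. Below, the constants in $O(r)$ depend only on $F$, $k$ and $M$.

\begin{lemma}[Exit point]\label{lem:exit}
For all small enough $r$, every limit point $(D,\bz,\ba)$ of \eqref{eq:triple} as $\alpha\to0$ satisfies the following. If $\Delta_k=\infty$, then $D=M$. If $\Delta_k<\infty$, then
\[
\bz\in\cF(A_k^+),\qquad z_{j_k}>0,\qquad D=\Delta_k+O(r),\qquad \ba=\ba^{k+1}+O(r).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:comp} applies to $(\bz,\ba)$. We make three further observations.
\begin{enumerate}
\item[(a)] \emph{We have $\ba=\ba^k-D\bG^k+O(r)$.} This follows from \eqref{eq:exact} and \eqref{eq:inv}, since $\bG=\bG^k+O(r)$ on the ball.
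\item[(b)] \emph{If $j\notin A_k$ and $G_j^k<0$, then $z_j=0$.} Indeed $G_j<0$ on the ball, so coordinate $j$ decreases from its value at time $t_\alpha$, and that value tends to $w_j^k=0$.
\item[(c)] \emph{If $D<M$, then $\bz\notin\cF(A_k)$.} In this case $\|\bz-\bw^k\|=r$. The loss does not increase along the flow, so $\cL(\bz)\leq\lim_{\alpha\to0}\cL(\bw_\alpha(t_\alpha))=\cL(\bw^k)$. Now apply (M).
\end{enumerate}

Suppose that $\Delta_k=\infty$, so $\bG^k=\bzero$. By (a) and Lemma~\ref{lem:alg}(i), $a_j>0$ for all $j\notin A_k$. Complementarity gives $\bz\in\cF(A_k)$, and then (c) gives $D=M$.

Suppose that $\Delta_k<\infty$. Since $a^{k+1}_{j_k}=0$, observation (a) becomes
\begin{equation}\label{eq:key}
\ba=\ba^{k+1}+(\Delta_k-D)\bG^k+O(r),\qquad\text{and in particular}\quad a_{j_k}=(\Delta_k-D)G_{j_k}^k+O(r).
\end{equation}
As $a_{j_k}\geq0$ and $G^k_{j_k}>0$, we get $D\leq\Delta_k+O(r)<M$. Let $j\notin A_k^+$. If $G_j^k<0$, then $z_j=0$ by (b). If $G_j^k\geq0$, then $a_j\geq a_j^{k+1}-O(r)>0$ by \eqref{eq:key} and Lemma~\ref{lem:alg}(ii), so $z_j=0$ by complementarity. Hence $\bz\in\cF(A_k^+)$, and (c) forces $z_{j_k}>0$. Complementarity now gives $a_{j_k}=0$, and both estimates follow from \eqref{eq:key}.
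\end{proof}

\subsection{Concluding the proof}

\paragraph{The plateau}
Let $[t_1,t_2]\subset(T_k,T_{k+1})$. If $\Delta_k=\infty$, choose $M>t_2-T_k$. For every small enough $r$, Lemma~\ref{lem:exit} gives $\liminf_{\alpha\to0}D_\alpha>t_2-T_k$. Since $t_\alpha\to T_k$, it follows that $[t_1,t_2]\subseteq[t_\alpha,t_\alpha+D_\alpha]$ for small $\alpha$. So the solution exists and is unique up to rescaled time $t_2$, and $\|\bw_\alpha(t)-\bw^k\|\leq r$ on $[t_1,t_2]$. As $r$ is arbitrarily small, this is the convergence claimed at stage $k$.

\paragraph{The jump}
Let $k<K$, and suppose that \eqref{eq:inv} fails at stage $k+1$. Then there are $\epsilon>0$ and a sequence $\alpha\to0$ along which the whole curve $\Gamma_\alpha$ stays at distance at least $2\epsilon$ from $(T_{k+1},\bw^{k+1},\ba^{k+1})$. Take $r$ small in terms of $\epsilon$, and pass to a subsequence along which \eqref{eq:triple} converges to some $(D,\bz,\ba)$. By Lemma~\ref{lem:exit} and (R), there is a time $\tau^*$ with $\|\phi_{\tau^*}(\bz)-\bw^{k+1}\|<\epsilon$.

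By continuous dependence on the starting point, the solution continues from time $t_\alpha+D_\alpha$ to
\[
t'_\alpha=t_\alpha+D_\alpha+\tau^*/\log(1/\alpha),
\]
stays in a fixed compact set between these times, and satisfies $\bw_\alpha(t'_\alpha)\to\phi_{\tau^*}(\bz)$. The length of this interval tends to zero, so by \eqref{eq:exact} the exponents change by $o(1)$ on it. Therefore
\[
\Gamma_\alpha(t'_\alpha)\to(T_k+D,\ \phi_{\tau^*}(\bz),\ \ba).
\]
By Lemma~\ref{lem:exit}, this point is within $\epsilon+O(r)<2\epsilon$ of $(T_{k+1},\bw^{k+1},\ba^{k+1})$, a contradiction. This completes the induction and the proof of Theorem~\ref{thm:main}. \qed

\section{Discussion}\label{sec:discussion}

Three choices account for the difference from the proof in \cite{BLABS}, whose lemma numbers we use here.
\begin{itemize}
\item \emph{Both $\bu+\bv$ and $\bu-\bv$ are coordinates.} A weight that changes sign is then one positive coordinate decaying while another grows. This removes the conservation law, the conversions between exponents, magnitudes and signs (Lemmas D.1--D.3), and the case analysis for sign changes (Lemmas C.8 and C.9).
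\item \emph{The stopping time watches all of the weights.} The trajectory is then near the saddle by definition. No stability estimate for the active weights is needed (Lemma C.5), and the estimates along the plateau (Lemmas C.6--C.9) give way to the single relation \eqref{eq:key} at its endpoint.
\item \emph{The limit $\alpha\to0$ is taken before the jump.} The limit point has exactly the form required by Assumption~\ref{ass:robust}. There is no truncated trajectory to construct, and no polynomial error bound to propagate (Lemma C.10).
\end{itemize}
The proof uses Assumptions~\ref{ass:min} and~\ref{ass:robust} only through (M) and (R). So the theorem also holds without quadratic growth at the saddles, and without any uniformity in the time taken by a jump.

\paragraph{Limitations}
Like the original statement, Theorem~\ref{thm:main} gives no rate in $\alpha$. It requires diagonal weights, and its assumptions on the limiting trajectory must be checked for each model.

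\paragraph{Future directions}
For full attention matrices there is no formula as simple as \eqref{eq:exact}, because the gradients at different times need not commute. A substitute for Lemma~\ref{lem:comp} in that setting would be a natural step towards removing the diagonal assumption.

\appendix

\section{Counterexample for the corner case of Assumption~\ref{ass:nondeg}}\label{app:example}

This appendix is not used in the proof of Theorem~\ref{thm:main}. In the example, a coordinate activates and returns to zero within one jump, and its gradient vanishes at the new saddle. It then decays so slowly that it can come back at a time the algorithm does not predict.

\begin{proposition}\label{prop:example}
Theorem~\ref{thm:main} is false if the last clause of Assumption~\ref{ass:nondeg} is imposed only for $i\in S_{k-1}\setminus S_k$.
\end{proposition}

\begin{proof}
Choose a smooth function $q$ with $q(\xi)=\xi$ for $\xi\leq4$, $q\geq0$ on $[4,5]$, and $q=0$ on $[5,\infty)$. Let $p=3$ and
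\[
F(\bbeta)=\tfrac12(\beta_1-6)^2+\tfrac12(\beta_2-q(\beta_1))^2+\tfrac12(\beta_3-1)^2-\beta_2^2\beta_3^2 .
\]
Take $h(\bx;\bbeta)=F(\bbeta)$, $\ell(\by,\zeta)=\zeta$, any bounded data, and $\btheta_0=(\bone,\bzero)$. With $\bbeta=\bu\odot\bv$, we have
\[
g_1=6-\beta_1+(\beta_2-q(\beta_1))q'(\beta_1),\qquad
g_2=q(\beta_1)+(2\beta_3^2-1)\beta_2,\qquad
g_3=1-\beta_3+2\beta_2^2\beta_3 .
\]

\emph{The stages.} We claim that Algorithm~\ref{alg:main} produces the following values.
\[
\begin{array}{c|ccccc}
k&T_k&\bu^k\odot\bv^k&\bb^k&\bg(\btheta^k)&i_k\\\hline
0&0&(0,0,0)&(1,1,1)&(6,0,1)&1\\
1&1/6&(3,0,0)&(0,1,5/6)&(0,3,1)&2\\
2&1/2&(6,0,0)&(0,0,1/2)&(0,0,1)&3\\
3&1&(6,0,1)&(0,0,0)&(0,0,0)&\text{none}
\end{array}
\]
In particular $T_4=\infty$. Step (A) is a direct computation. In step (B) we have $\bu=\bv\geq\bzero$, so $\dot\beta_i=2\beta_ig_i$. The first jump follows $\dot\beta_1=4\beta_1(3-\beta_1)$. The third follows $\dot\beta_1=2\beta_1(6-\beta_1)$ and $\dot\beta_3=2\beta_3(1-\beta_3)$. These logistic equations have the stated limits.

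For the second jump, we show that every trajectory with $\beta_1,\beta_2>0$ and $\beta_3=0$ converges to $(6,0,0)$. The function $F$ is coercive on this quadrant, so the trajectory is bounded. The limit set of a bounded gradient trajectory is a nonempty, compact, connected set of stationary points \cite[Chapter 6]{Teschl}. A stationary point with $\beta_2>0$ would have $\beta_2=q(\beta_1)$, hence $0<\beta_1<5$ and $g_1=6-\beta_1>0$, which is impossible. So the stationary points in the closed quadrant are $(6,0,0)$, the origin, and the points $(\xi,0,0)$ with $3\leq\xi<5$ and $q(\xi)q'(\xi)=6-\xi$. By connectedness, the limit set contains points of only one of these three kinds. We have $g_1>0$ at the origin, and $g_2=q(\xi)>0$ at points of the third kind. In either case a positive coordinate would eventually grow exponentially, contradicting boundedness. This proves the claim.

\emph{The printed assumptions hold.} The minimizers $i_k$ are unique. The supports are $\emptyset,\{1\},\{1\},\{1,3\}$, so $S_{k-1}\setminus S_k$ is always empty. At each stage the Hessian of $F$ in the coordinates $S_k$ is positive definite, which gives Assumption~\ref{ass:min}. For Assumption~\ref{ass:robust}, the admissible starting points in a small closed ball with a given value of $\tilde u_{i_k}>0$ form a compact set, and we have seen that their trajectories converge to $\btheta^{k+1}$. This point is a strict local minimum of the loss on $\cF(A_k^+)$, so it is Lyapunov stable there, and the convergence is uniform on the compact set.

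\emph{The conclusion fails.} Write $\lambda=\log(1/\alpha)$. Suppose that the conclusion holds at $t=2$ and $t=7$, which both lie in $(T_3,T_4)$. Then for small $\alpha$ the solution of \eqref{eq:flow} exists on $[0,7\lambda]$, and $\beta_3(2\lambda)>0.9$.

The corrected assumptions hold with $K=1$, so Lemma~\ref{lem:exit} applies at $k=1$. It gives a limiting exit point with $\bu=\bv$, $\beta_1,\beta_2>0$ and $\beta_3=0$, at rescaled time $1/2+O(r)$. The flow from this point enters the region $U=\{\beta_1>5,\ \beta_2>0\}$. By continuous dependence, along a sequence $\alpha\to0$ the true trajectory lies in $U$ at some time $\tau_\alpha\leq\lambda$, with $1/\beta_2(\tau_\alpha)\leq C$ for a constant $C$.

In $U$ we have $g_1=6-\beta_1$ and $g_2=(2\beta_3^2-1)\beta_2$. By \eqref{eq:uv}, $u_i^2-v_i^2=\alpha^2$ at all times, so $\dot\beta_i=(u_i^2+v_i^2)g_i=\sqrt{4\beta_i^2+\alpha^4}\,g_i$. Hence the trajectory stays in $U$, and $\eta=1/\beta_2>0$ satisfies
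\[
\dot\eta=(1-2\beta_3^2)\sqrt{4+\alpha^4\eta^2}.
\]
In particular $\dot\eta\leq2+\alpha^2\eta$, so $\eta(2\lambda)\leq(C+4\lambda)e^{2\alpha^2\lambda}\leq5\lambda$ for small $\alpha$. After time $2\lambda$ the inequality $\beta_3>0.9$ persists, because $g_3>0$ when $\beta_3=0.9$. From then on $\dot\eta\leq-0.62\cdot2<-1$. This gives $\eta(7\lambda)<0$, a contradiction.
\end{proof}

\end{document}
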